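# Separate Versus Joint Primal-Dual Stability in Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parameterized optimization problem, tilts act directly on the solution and canonical perturbations act directly on the multiplier. Primal-dual stability demands Lipschitz bounds on these two effects, and also on the two cross effects. We ask whether the first pair of bounds implies the second.

It does up to a logarithm, which cannot be removed. In any convex problem, quadratic growth at the solutions of the unperturbed primal and dual keeps the primal-dual pair within a multiple of $t\log(1/t)$ under perturbations of size $t$. We find the best multiple. The estimate extends to nonconvex problems under variational sufficiency, and it has a uniform counterpart that needs no such assumption. The logarithm disappears in semialgebraic problems, and in composite problems with a semialgebraic outer function and arbitrary $\mathcal C^2$ data. The extremal example answers a question of Benko and Rockafellar about strong variational sufficiency. It also identifies the worst-case rate of the proximal method of multipliers under primal and dual quadratic growth.

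## 1 Introduction

Sensitivity analysis in optimization has two inputs, a tilt $v$ of the objective and a shift $u$ in the constraints. It has two outputs, a solution $x$ and a multiplier $y$. Of the four resulting effects, two can be studied within a single problem. The response of $x$ to $v$ is governed by the growth of the primal objective. In the convex case $u$ tilts the dual problem, so the response of $y$ to $u$ is governed by the growth of the dual objective. The other two effects involve both problems at once. Do they need to be checked? In other words, *is primal-dual stability anything more than primal stability together with dual stability?*

For some important structures it is known to be nothing more. Chan and Sun [3] characterized strong regularity in linear semidefinite programming by a primal and a dual second-order condition. Han, Sun and Zhang [8] did the same for isolated calmness in convex quadratic semidefinite programming; see also [6]. Those results go through explicit second-order formulas for the cone. Recently Li and Li [9] derived metric subregularity of the optimality system from primal and dual error bounds in convex composite problems, under additional hypotheses on the data.

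We take up the question in the general format of Benko and Rockafellar [1]. For a closed proper function $\varphi$ on $\mathbb R^n\times\mathbb R^m$, consider the problems
$$
\mathcal P(v,u):\qquad\text{minimize }\ \varphi(x,u)-v\cdot x\ \text{ in } x,
$$
and the primal-dual mapping
$$
\bar M(v,u)=\{(x,y)\mid (v,y)\in\partial\varphi(x,u)\}.\tag{1.1}
$$
Subgradients are those of [14]. Fix a local minimizer $\bar x$ in $\mathcal P(0,0)$ and a multiplier $\bar y$, so that $(\bar x,\bar y)\in\bar M(0,0)$. The standing assumptions of [1] are
$$
(0,y)\in\partial^\infty\varphi(\bar x,0)\ \Longrightarrow\ y=0,\tag{1.2}
$$
$$
\varphi\text{ is continuously prox-regular at }(\bar x,0)\text{ for every subgradient of the form }(0,y).\tag{1.3}
$$
We adopt them in statements about stability. They will not be needed in statements about calmness.

The pair $(\bar x,\bar y)$ is *fully stable* if $\bar M$ has a single-valued Lipschitz continuous localization at $(0,0)$ for $(\bar x,\bar y)$ whose $x$ component minimizes in $\mathcal P(v,u)$ over a fixed neighborhood of $\bar x$ [1, Corollary 1.6]. We call the pair *fully calm* if $\bar M$ has the isolated calmness property there, meaning that
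$$
|(x,y)-(\bar x,\bar y)|\le C|(v,u)|\quad\text{for }(v,u,x,y)\in\operatorname{gph}\bar M\text{ near }(0,0,\bar x,\bar y).
$$
Leaving out the cross effects gives two weaker properties.

**Definition 1.1** (separate calmness and separate stability). *The pair $(\bar x,\bar y)$ is separately calm, with constants $a,b>0$, if the elements of $\operatorname{gph}\bar M$ near $(0,0,\bar x,\bar y)$ satisfy*
$$
|x-\bar x|\le a|v|\ \text{ when }u=0,\qquad |y-\bar y|\le b|u|\ \text{ when }v=0.\tag{1.4}
$$
*It is separately stable if $\bar M$ has a single-valued localization $s(v,u)=(x(v,u),y(v,u))$ at $(0,0)$ for $(\bar x,\bar y)$ such that*
$$
|x(v',u)-x(v,u)|\le a|v'-v|,\qquad |y(v,u')-y(v,u)|\le b|u'-u|.\tag{1.5}
$$

Condition (1.4) says nothing about any problem in which $v$ and $u$ are both nonzero. To draw conclusions from it we need some convexity. Following [1], *variational sufficiency* holds at level $r\ge0$ if the function $\varphi_r(x,u)=\varphi(x,u)+\frac r2|u|^2$ has the following property. There is a closed proper convex $\psi$, with $\psi\le\varphi_r$ near $(\bar x,0)$, such that $\operatorname{gph}\partial\psi$ and $\operatorname{gph}\partial\varphi_r$ coincide near $(\bar x,0,0,\bar y)$, and $\psi=\varphi_r$ on that common graph. The *strong* version asks for $\psi$ to be strongly convex. Every convex $\varphi$ has variational sufficiency at level $0$.

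Put $\ell(t)=t\log(1/t)$, with $\ell(0)=0$, and
$$
\kappa=\min_{\sigma>0}\frac{\cosh\sigma}{\sigma}=1.5088\ldots\tag{1.6}
$$

**Theorem 1.2** (logarithmic calmness, with the best constant). *Suppose variational sufficiency holds at level $r$, and $(\bar x,\bar y)$ is separately calm with constants $a,b$. Then there are $C\geq0$ and a neighborhood $\mathcal W$ of $(\bar x,\bar y)$ such that, for all small $(v,u)$, the set $\bar M(v,u)\cap\mathcal W$ is nonempty and its elements satisfy*
$$
\begin{aligned}
|x-\bar x|&\le\kappa\sqrt{a(b+r)}\;\ell(|u|)+C(|v|+|u|),\\
|y-\bar y|&\le\kappa\sqrt{a(b+r)}\;\ell(|v|)+C(|v|+|u|).
\end{aligned}\tag{1.7}
$$
*The number $\kappa$ cannot be lowered in either inequality, even for finite convex $\varphi$ on $\mathbb R\times\mathbb R$.*

For convex $\varphi$, the dual of $\mathcal P(0,0)$ amounts to minimizing $\varphi^*(0,y)$. The hypothesis then takes a familiar form.

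**Corollary 1.3** (primal and dual quadratic growth). *For convex $\varphi$, separate calmness is equivalent to the existence of $a,b>0$ such that, for $x$ near $\bar x$ and $y$ near $\bar y$,*
$$
\varphi(x,0)\ge\varphi(\bar x,0)+\tfrac1{2a}|x-\bar x|^2,\qquad
\varphi^*(0,y)\ge\varphi^*(0,\bar y)+\tfrac1{2b}|y-\bar y|^2.\tag{1.8}
$$
*Under (1.8), the estimates (1.7) hold with these $a,b$ and $r=0$.*

For separate stability no convexity has to be assumed, and the possible solution paths can be described exactly.

**Theorem 1.4** (what separate stability provides). *If $(\bar x,\bar y)$ is separately stable, there is $C$ such that, for small $w$ and $h$ in $\mathbb R^n\times\mathbb R^m$,*
$$
|s(w+h)-s(w)|\le C\ell(|h|),\qquad |s(w+h)+s(w-h)-2s(w)|\le C|h|.\tag{1.9}
$$
*Conversely, let $\xi:\mathbb R^m\to\mathbb R^n$ be bounded and continuous, with $|\xi(u+h)+\xi(u-h)-2\xi(u)|\le C|h|$ for all $u,h$. Then there is a finite convex $\varphi$ for which $\bar M$ is single-valued, (1.5) holds globally, and $x(0,u)=\xi(u)$.*

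The second-difference condition defines the Zygmund class [16]. That class contains the nowhere differentiable function $\sum_j2^{-j}\cos(2^ju)$, which is therefore the solution path of a separately stable convex problem.

Most models used in practice exclude such behavior. Recall that an o-minimal structure on the real field is *polynomially bounded* if each definable function of one variable grows at most polynomially at infinity [7]. The semialgebraic sets and the globally subanalytic sets are examples. Recall also the generalized nonlinear programming (GNLP) format of [1]:
$$
\varphi(x,u)=f_0(x)+g(F(x)+u),\quad g\text{ closed proper convex},\quad f_0,F\in\mathcal C^2.\tag{1.10}
$$

**Theorem 1.5** (when the logarithm disappears). *Fix a polynomially bounded o-minimal structure. Suppose that $\varphi$ is definable, or that $\varphi$ has the form (1.10) with $g$ definable and $f_0,F$ arbitrary.*

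*(a) Under variational sufficiency, separate calmness is equivalent to full calmness.*

*(b) Separate stability is equivalent to full stability.*

*In every o-minimal structure on the real field that is not polynomially bounded, (a) and (b) fail for both kinds of $\varphi$.*

Part of the background is classical. Bounded pure second derivatives of a function do not force its mixed derivatives to be bounded [5], although they do put its gradient in the Zygmund class. Theorem 1.4 is essentially that phenomenon, recognized in the optimal value function, and its converse uses a standard extension by mollification. The main new ingredient is the estimate behind Theorem 1.2, in which bounds are assumed only on two subspaces through one point. Its proof follows a rectangular spiral, a device related to constructions for separately convex functions in [15] and [4].

Section 2 proves that estimate. Section 3 draws the conclusions for optimization, including the answer to a question in [2] and the convergence rate mentioned in the abstract. Section 4 treats definable and composite problems.

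## 2 Logarithmic estimates from concavity and convexity

This section concerns a single function $k(v,u)$, defined for $|v|\le\rho$ and $|u|\le\rho$, concave in $v$ and convex in $u$. We assume $|k|\le\mu$ and
$$
-\tfrac a2|v|^2\le k(v,0)\le0\le k(0,u)\le\tfrac b2|u|^2.\tag{2.1}
$$
At interior points we have the nonempty sets
$$
X(v,u)=\partial_v[-k](v,u),\qquad Y(v,u)=\partial_uk(v,u).
$$
Let $c=2(a+b)$. The first observation is that (2.1) limits the curvature of $k$ away from the two subspaces as well.

**Lemma 2.1** (near linearity in each variable). *Let $|v|,|u|\le t\le\rho/2$, $x_0\in X(0,u)$ and $y_0\in Y(v,0)$. Then*
$$
|k(v,u)+x_0\cdot v|\le ct^2,\qquad |k(v,u)-y_0\cdot u|\le ct^2.\tag{2.2}
$$
*Moreover, all $x\in X(v,u)$ and $y\in Y(v,u)$ satisfy*
$$
|x-x_0|\le4ct,\qquad |y-y_0|\le4ct.\tag{2.3}
$$

**Proof.** The quantities
$$
\Delta_1(v,u)=2k(0,u)-k(v,u)-k(-v,u),\qquad
\Delta_2(v,u)=k(v,u)+k(v,-u)-2k(v,0)
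$$
are nonnegative. Add them over the four sides of the rectangle with corners $(\pm v,\pm u)$. The corner values cancel, leaving
$$
\begin{aligned}
&\Delta_1(v,u)+\Delta_1(v,-u)+\Delta_2(v,u)+\Delta_2(-v,u)\\
&\qquad=2\big[k(0,u)+k(0,-u)-k(v,0)-k(-v,0)\big].
\end{aligned}
$$
By (2.1), each of the four terms is at most $2a|v|^2+2b|u|^2$. This holds throughout the domain of $k$.

The function $d(v')=k(0,u)-x_0\cdot v'-k(v',u)$ is convex and nonnegative, and $d(v')+d(-v')=\Delta_1(v',u)$. Hence $d\le ct^2$ on the ball of radius $t$, and $d\le4ct^2$ on the ball of radius $2t$. Since $k(v,u)+x_0\cdot v=k(0,u)-d(v)$, the first inequality in (2.2) follows.

Next, $x-x_0$ is a subgradient of $d$ at $v$. For unit vectors $e$ this gives
$$
t\,e\cdot(x-x_0)\le d(v+te)-d(v)\le4ct^2,
$$
which is the first inequality in (2.3). The other two inequalities follow in the same way from the function $u'\mapsto k(v,u')-k(v,0)-y_0\cdot u'$. ∎

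**Corollary 2.2** (reciprocity of the cross effects). *Let $0<t_0\le\rho/2$.*

*(a) Suppose $Y(v,0)$ has an element of norm at most $L|v|$ whenever $|v|\le t_0$. Then for $|v|,|u|\le t\le t_0$, all elements of $X(v,u)$ and $Y(v,u)$ have norm at most $(L+6c)t$. The same is true if instead $X(0,u)$ has an element of norm at most $L|u|$ whenever $|u|\le t_0$.*

*(b) If $|v|,|u|\le t\le t_0$, $x^+\in X(v,u)$ and $x^-\in X(-v,-u)$, then $|x^++x^-|\le12ct$. The same holds for $Y$.*

**Proof.** From (2.2),
$$
|x_0\cdot v+y_0\cdot u|\le2ct^2\quad\text{for }x_0\in X(0,u),\ y_0\in Y(v,0),\ |v|,|u|\le t.\tag{2.4}
$$
For (a), take $t=|u|$ and $v$ of length $t$ in the direction of $x_0$. This yields $|x_0|\le(L+2c)|u|$, and (2.3) finishes the argument.

For (b), let $x_0^\pm\in X(0,\pm u)$. Apply (2.4) at $(v',u)$ and $(v',-u)$ with the same $y_0$, where $v'$ has length $t$ and the direction of $x_0^++x_0^-$. Adding gives $|x_0^++x_0^-|\le4ct$, and (2.3) contributes at most $8ct$ more. The remaining claims are symmetric. ∎

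**Theorem 2.3** (the spiral estimate). *There are $C$ and $t_0>0$, depending only on $a,b,\rho,\mu$, such that for $|v|,|u|\le t_0$, all $x\in X(v,u)$ and $y\in Y(v,u)$ satisfy*
$$
|x|\le\kappa\sqrt{ab}\,\ell(|u|)+C(|v|+|u|),\qquad
|y|\le\kappa\sqrt{ab}\,\ell(|v|)+C(|v|+|u|).\tag{2.5}
$$

**Proof.** Fix unit vectors $e\in\mathbb R^n$ and $f\in\mathbb R^m$, and let $R=\rho\min\{\sqrt a,\sqrt b\}$. On the square $[-R,R]^2$ define
$$
h(p,q)=k(pe/\sqrt a,\;qf/\sqrt b),\qquad \gamma(p,q)=\frac{h(p,q)}{pq}\quad(pq\ne0).
$$
By (2.1), $h(p,0)\ge-p^2/2$ and $h(0,q)\le q^2/2$.

Let $p,p',q,q'\in(0,R]$. Concavity gives $p'h(p,q)+p\,h(-p',q)\le(p+p')h(0,q)$. Dividing by $pp'q$, we get
$$
\gamma(p,q)-\gamma(-p',q)\le\frac q2\Big(\frac1p+\frac1{p'}\Big).\tag{2.6}
$$
Convexity gives $q'h(-p,q)+q\,h(-p,-q')\ge(q+q')h(-p,0)$, and hence
$$
\gamma(-p,q)-\gamma(-p,-q')\le\frac p2\Big(\frac1q+\frac1{q'}\Big).\tag{2.7}
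$$
Both inequalities remain valid when the points are reflected through the origin, because $h(-p,-q)$ has the same properties as $h$. They thus bound the decrease of $\gamma$ along any horizontal or vertical segment that passes counterclockwise from one quadrant to the next.

Let $\sigma$ attain the minimum in (1.6), and let $\lambda=\exp\sigma$. For $0<\tau\le R/\lambda$, define
$$
z_0=(\tau,\lambda\tau),\qquad z_{j+1}=\lambda Jz_j,\qquad\text{where }J(p,q)=(-q,p).
$$
Thus $z_1=(-\lambda^2\tau,\lambda\tau)$, $z_2=(-\lambda^2\tau,-\lambda^3\tau)$, and so on. Consecutive points are joined by segments of the kind just described. As long as they lie in the square, (2.6) and (2.7) give
$$
\gamma(z_j)-\gamma(z_{j+1})\le\tfrac12(\lambda+\lambda^{-1})=\cosh\sigma.
$$
Let $N$ be the largest integer with $\lambda^{N+1}\tau\le R$. Then $N\le\sigma^{-1}\log(R/\tau)$. The coordinates of $z_N$ have a product of absolute value greater than $R^2/\lambda^3$. Summing over $j<N$ therefore yields
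$$
\gamma(z_0)\le\kappa\log(R/\tau)+\mu\lambda^3/R^2.
$$
Since $e$ and $f$ were arbitrary, we have shown that
$$
k(v,u)\le\sqrt{ab}\,|v||u|\Big[\kappa\log\frac R\tau+\frac{\mu\lambda^3}{R^2}\Big]
\quad\text{when }\sqrt a\,|v|=\tau,\ \sqrt b\,|u|=\lambda\tau.\tag{2.8}
$$
Here $|v|$, $|u|$ and $\tau$ are fixed multiples of one another.

Given a small $u\ne0$ and $x_0\in X(0,u)$, choose $v$ in the direction of $-x_0$ with the length prescribed in (2.8). By (2.2), $|x_0||v|\le k(v,u)+c\max\{|v|,|u|\}^2$. Consequently
$$
|x_0|\le\kappa\sqrt{ab}\,\ell(|u|)+C|u|.
$$
Given a small $v\neq0$ and $y_0\in Y(v,0)$, choose $u$ in the direction of $y_0$ to obtain $|y_0|\le\kappa\sqrt{ab}\,\ell(|v|)+C|v|$. These bounds also hold at zero, since (2.1) forces $X(0,0)=\{0\}$ and $Y(0,0)=\{0\}$. Now (2.3) gives (2.5). ∎

## 3 Consequences for primal-dual pairs

Partial conjugacy connects Section 2 with optimization. If $\psi$ is closed, proper and convex, then
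$$
k(v,u)=\inf_x\{\psi(x,u)-v\cdot x\}\tag{3.1}
$$
is concave in $v$ and convex in $u$. By [14, 11.48],
$$
(v,y)\in\partial\psi(x,u)\iff x\in X(v,u)\ \text{ and }\ y\in Y(v,u).\tag{3.2}
$$
Every finite concave-convex $k$ on $\mathbb R^n\times\mathbb R^m$ arises in this way, from
$$
\psi(x,u)=\sup_v\{k(v,u)+v\cdot x\}.\tag{3.3}
$$
In proving estimates we normalize to $(\bar x,\bar y)=(0,0)$ and $\varphi(0,0)=0$, by translating $x$ and subtracting an affine function of $u$.

**Proof of Theorem 1.2.** Take $\psi$ from variational sufficiency, and let
$$
T(v,u)=\{(x,y)\mid(v,y)\in\partial\psi(x,u)\}.
$$
This partial inverse of $\partial\psi$ is maximal monotone. Near the origin,
$$
(x,y)\in\bar M(v,u)\iff(x,y+ru)\in T(v,u).\tag{3.4}
$$
By (1.4) the origin is an isolated point of the convex set $T(0,0)$, so that set is a singleton. Therefore $T$ is nonempty-valued and locally bounded near $(0,0)$ [14, 12.38]. Its graph is closed, so $T(v,u)$ shrinks to the origin as $(v,u)\to(0,0)$.

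It follows that the function $k$ in (3.1) is finite near $(0,0)$, and hence continuous there [11, Theorem 35.1]. The convex functions $-k(\cdot,0)$ and $k(0,\cdot)$ vanish at zero and have a zero subgradient there. By (1.4), (3.2) and (3.4), they have subgradients at nearby points of norm at most $a|v|$ and $(b+r)|u|$, respectively. Integration along rays gives (2.1), with $b+r$ in place of $b$. Theorem 2.3 and (3.4) now yield (1.7).

Sharpness is shown by the next example. ∎

**Example 3.1** (an extremal problem). *With $\lambda$ as in the proof of Theorem 2.3, define $k$ on $\mathbb R\times\mathbb R$ by $k(0,0)=0$ and*
$$
k(v,u)=\begin{cases}
\ \ \tfrac12u^2-\kappa\,uv\log|u|&\text{if }-\lambda\le v/u\le1/\lambda,\\[2pt]
-\tfrac12v^2-\kappa\,uv\log|v|&\text{if }-1/\lambda\le u/v\le\lambda.
\end{cases}\tag{3.5}
$$
*Then $\varphi(x,u)=\sup_v\{k(v,u)+vx\}$ is finite and convex, with*
$$
\varphi(x,0)=\tfrac12x^2,\qquad\varphi^*(0,y)=\tfrac12y^2.
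$$
*The mapping $\bar M$ is single-valued and continuous, satisfies (1.5) globally with both constants equal to $1+\kappa\lambda$, and has*
$$
\bar M(v,0)=(v,\,-\kappa v\log|v|),\qquad\bar M(0,u)=(\kappa u\log|u|,\,u).\tag{3.6}
$$
*Thus (1.4) holds with $a=b=1$, and the leading terms in (1.7) are attained.*

**Proof.** The two double cones in (3.5) cover the plane and meet along the lines $u=\lambda v$ and $u=-v/\lambda$. The difference of the two formulas is
$$
|uv|\,(\cosh\theta-\kappa\theta),\qquad\text{where }\theta=\operatorname{sign}(uv)\log|u/v|.
$$
On both lines $\theta=\sigma$, and by (1.6) the function $\cosh\theta-\kappa\theta$ has a double zero there. Thus $k$ is $\mathcal C^1$ away from the origin. Both $k$ and its gradient tend to zero at the origin, so $k$ is $\mathcal C^1$ everywhere.

In the first cone, $k_{vv}=0$ and $k_{uu}=1-\kappa v/u$. In the second, $k_{uu}=0$ and $-k_{vv}=1+\kappa u/v$. Since $\kappa=\sinh\sigma<\lambda$, both $-k_{vv}$ and $k_{uu}$ lie in $[0,1+\kappa\lambda]$. Hence $k$ is concave-convex, and (3.2) gives $\bar M=(-k_v,k_u)$, along with (1.5) and (3.6).

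For fixed $u$ we have $k(v,u)\sim-v^2/2$ as $|v|\to\infty$, so $\varphi$ is finite. The formulas for $\varphi(x,0)$ and $\varphi^*(0,y)$ come from $k(v,0)=-v^2/2$ and $k(0,u)=u^2/2$. ∎

**Proof of Corollary 1.3.** Here we can take $\psi=\varphi$ and $T=\bar M$. We have just seen that separate calmness implies (2.1). The inequalities $\varphi(x,0)\ge k(v,0)+v\cdot x$ and $\varphi^*(0,y)\ge y\cdot u-k(0,u)$, with $v=x/a$ and $u=y/b$, then give (1.8).

Conversely, assume (1.8). For $(x,y)\in\bar M(v,0)$ near the origin,
$$
v\cdot x\ge\varphi(x,0)\ge|x|^2/2a,
$$
so $|x|\le2a|v|$. Dually, $|y|\le2b|u|$ for nearby $(x,y)\in\bar M(0,u)$. This is separate calmness, and in particular such nearby pairs exist for all small $v$ and $u$. They give, respectively,
$$
-k(v,0)=v\cdot x-\varphi(x,0)\le\tfrac a2|v|^2,\qquad
k(0,u)=y\cdot u-\varphi^*(0,y)\le\tfrac b2|u|^2.
$$
So Theorem 2.3 applies with the constants in (1.8). ∎

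For separate stability, the concave-convex function will come from the localized optimal value
$$
m_\delta(v,u)=\min_{|x-\bar x|\le\delta}\{\varphi(x,u)-v\cdot x\}.
$$

**Proposition 3.2** (the gradient of the optimal value). *Assume (1.2) and (1.3), and suppose $\bar M$ has a single-valued localization $(x(v,u),y(v,u))$ at $(0,0)$ for $(\bar x,\bar y)$. Then for small $\delta$ there is a neighborhood of $(0,0)$ on which $x(v,u)$ is the unique minimizer defining $m_\delta$, and $m_\delta$ is $\mathcal C^1$ with*
$$
\nabla m_\delta(v,u)=(-x(v,u),\,y(v,u)).
$$

**Proof.** By (1.3), all subgradients $(0,y)$ at $(\bar x,0)$ are regular, so the multipliers form a convex set. Since $\bar y$ is isolated in this set, it is the only multiplier.

Let $(x_j,u_j,v_j)\to(\bar x,0,0)$ with $\varphi(x_j,u_j)\to\varphi(\bar x,0)$, where $x_j$ is a local minimizer in $\mathcal P(v_j,u_j)$. For large $j$, condition (1.2) persists at $(x_j,u_j)$, so multipliers $y_j$ exist [14, 10.12]. Any choice of them is bounded by (1.2), and therefore converges to $\bar y$. Hence
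$$
(x_j,y_j)=(x(v_j,u_j),y(v_j,u_j))\quad\text{for large }j.\tag{3.7}
$$
Taking $(v_j,u_j)=(0,0)$ shows that $\bar x$ is the unique minimizer defining $m_\delta(0,0)$ when $\delta$ is small.

The parametric minimization rule [14, 10.13] and (1.2) give $\partial^\infty m_\delta(0,0)=\{0\}$. Thus $m_\delta$ is Lipschitz continuous near the origin. Its minimizers therefore converge to $\bar x$, with convergence of the $\varphi$ values, as $(v,u)\to(0,0)$. By the same rule, each subgradient of $m_\delta$ at a nearby point has the form $(-x,y)$ for a minimizer $x$ and an associated multiplier $y$. By (3.7) there is only one such pair. A Lipschitz continuous function with singleton subgradient sets on an open set is $\mathcal C^1$ there [14, 9.19]. ∎

**Proof of Theorem 1.4.** For a base point $w=(v_0,u_0)$ near the origin, let
$$
k(v,u)=m_\delta(v_0+v,u_0+u)-m_\delta(w)-\nabla m_\delta(w)\cdot(v,u)+\tfrac b2|u|^2.\tag{3.8}
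$$
This function is concave in $v$. By Proposition 3.2 and (1.5), it is convex in $u$ and satisfies (2.1) with constants $a$ and $2b$. The numbers $\rho$ and $\mu$ can be chosen independently of $w$, and
$$
(-\nabla_vk,\nabla_uk)(v,u)=s(w+(v,u))-s(w)+(0,bu).
$$
Theorem 2.3 and Corollary 2.2(b) give the two inequalities in (1.9).

For the converse, take a smooth, even, compactly supported $\chi$ on $\mathbb R^m$ with integral $1$. For each component $\xi_i$, set
$$
E_i(p,u)=\int\xi_i(u-pz)\chi(z)\,dz,\qquad H_i(p,u)=pE_i(p,u).
$$
If $\eta$ is any smooth, even, compactly supported kernel with integral $0$, then symmetrizing in $z$ gives $\int\xi_i(u-pz)\eta(z)\,dz=O(|p|)$, uniformly in $u$. For $p\ne0$, the expressions $p\,\partial_pE_i$, $p^2\partial_p^2E_i$ and the entries of $p^2\nabla^2_{uu}E_i$ are integrals of this kind. Hence
$$
\partial_p^2H_i=2\partial_pE_i+p\,\partial_p^2E_i\quad\text{and}\quad\nabla^2_{uu}H_i=p\nabla^2_{uu}E_i
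$$
are bounded. As $p\to0$, we have locally uniformly in $u$ that
$$
\partial_pH_i\to\xi_i(u),\qquad \nabla_uH_i=\int\xi_i(u-pz)\nabla\chi(z)\,dz\to0.
$$
So $H_i$ is $\mathcal C^1$. For large $L$, the function
$$
k(v,u)=\tfrac L2\big(|u|^2-|v|^2\big)-\sum_{i=1}^nH_i(v_i,u)
$$
is strongly concave in $v$ and convex in $u$. Each partial gradient is Lipschitz continuous in its own variable, uniformly in the other, and $-\nabla_vk(0,u)=\xi(u)$. Formula (3.3) provides the required $\varphi$. ∎

Reciprocity also tells us what must be added to reach the full properties. Below, $D$ and $D_*$ denote graphical and strict graphical derivatives.

**Theorem 3.3** (closing the gap). *For a separately stable pair, the following are equivalent:*

*(a) the pair is fully stable;*

*(b) near the origin, $x(v,u)$ is Lipschitz continuous in $u$, uniformly in $v$;*

*(c) near the origin, $y(v,u)$ is Lipschitz continuous in $v$, uniformly in $u$;*

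*(d) $(0,y')\in D_*[\partial\varphi](\bar x,0\,|\,0,\bar y)(0,0)$ implies $y'=0$;*

*(e) strong variational sufficiency holds.*

*Under the hypotheses of Theorem 1.2, the pair is fully calm if and only if (d) holds with $D$ in place of $D_*$.*

**Proof.** Clearly (a) implies (b) and (c). Either of these gives Lipschitz continuity of $s$, by Corollary 2.2(a) applied to (3.8) at all nearby base points. Together with Proposition 3.2, that is (a).

By the definition of $D_*$, condition (d) is equivalent to an estimate
$$
|y'-y|\le C\,|(x',u',v')-(x,u,v)|\tag{3.9}
$$
for all pairs of points of $\operatorname{gph}\partial\varphi$ near $(\bar x,0,0,\bar y)$. This follows from (a). Taken with $u'=u$ and combined with (1.5), it implies (c).

Under (e), some $\partial\varphi_r$ is locally strongly monotone, say with modulus $\varepsilon>0$. For two solutions with the same $v$,
$$
\varepsilon|x'-x|^2\le\big(y'-y+r(u'-u)\big)\cdot(u'-u)\le(b+r)|u'-u|^2,
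$$
which gives (b).

The implication from (a) to (e) is contained in [2, Theorem 1.1], but there is a short argument here. Let $L>0$ be a Lipschitz constant for $\nabla m_\delta$. Take a nearby point $(x,u,v,y)$ of $\operatorname{gph}\partial\varphi$ and a nearby $(x',u')$, and put $v'=v+(x'-x)/L$. Then
$$
\begin{aligned}
\varphi(x',u')&\ge m_\delta(v',u')+v'\cdot x'\\
&\ge\varphi(x,u)+v\cdot(x'-x)+y\cdot(u'-u)+\tfrac1{2L}|x'-x|^2-\tfrac L2|u'-u|^2.
\end{aligned}
$$
For $r=L+1/L$, this is the uniform quadratic growth inequality for $\varphi_r$ that characterizes variational strong convexity [13, Theorem 2].

Finally, (d) with $D$ in place of $D_*$ is (3.9) with one of the two points fixed at $(\bar x,0,0,\bar y)$. Full calmness implies that estimate. Conversely, the estimate and (1.4) give $|y-\bar y|\le L|v|$ for nearby $(x,y)\in\bar M(v,0)$. Corollary 2.2(a), applied to (3.1), then gives full calmness through (3.4). ∎

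In [2], $\bar x$ is called *fully substable* if the localized minimizer and $m_\delta$ are continuous in $(v,u)$ and Lipschitz continuous in $v$, locally uniformly in $u$. It is proved there that, under (1.2), strong variational sufficiency for all multipliers implies full substability together with prox-regularity for all multipliers. The converse is posed as an open question.

**Corollary 3.4** (full substability without strong variational sufficiency). *That converse is false, even for finite convex $\varphi$ on $\mathbb R\times\mathbb R$ with unique multipliers.*

**Proof.** The function in Example 3.1 satisfies (1.2) and (1.3), being finite and convex. The origin is fully substable, and the pair is separately stable. By (3.6) it is not fully stable, so (e) of Theorem 3.3 fails. ∎

The logarithm is visible in computation too. For convex $\varphi$, the proximal method of multipliers [12] with a fixed step $\beta>0$ generates pairs $z_j=(x_j,y_j)$ by
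$$
z_{j+1}=(I+\beta\bar M^{-1})^{-1}(z_j).\tag{3.10}
$$

**Theorem 3.5** (worst-case rate under primal and dual growth). *Let $\varphi$ be convex and satisfy (1.8), and put $\bar z=(\bar x,\bar y)$. For every sequence (3.10) there is $\alpha>0$ such that*
$$
|z_j-\bar z|\le\exp(-\alpha j^{1/3})\quad\text{for large }j.
$$
*In Example 3.1, every such sequence with $z_0\ne\bar z$ also satisfies $|z_j-\bar z|\ge\exp(-\alpha'j^{1/3})$ for some $\alpha'$ and all large $j$.*

**Proof.** Normalize to $\bar z=0$. The proximal point iterates converge to the only zero of $\bar M^{-1}$, which is $\bar z$ [12]. Put $w_j=(z_{j-1}-z_j)/\beta$, so that $w_j\to0$ and $z_j\in\bar M(w_j)$. Then
$$
|z_{j-1}|^2=|z_j|^2+2\beta\,z_j\cdot w_j+\beta^2|w_j|^2,\qquad z_j\cdot w_j\ge0.\tag{3.11}
$$
For the upper bound we may assume that no $z_j$ vanishes. Let $L_j=\log(1/|z_j|)$.

By Corollary 1.3, $|z_j|\le C\ell(|w_j|)\le|w_j|^{1/2}$ for large $j$. Hence $\log(1/|w_j|)\le2L_j$, and $|w_j|\ge|z_j|/(2CL_j)$. Now (3.11) gives $L_j-L_{j-1}\ge\varepsilon/L_j^2$ for some $\varepsilon>0$. Thus $L_j^3-L_{j-1}^3\ge\varepsilon$ for large $j$, which proves the upper bound.

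In Example 3.1, differentiating (3.5) shows that for small $w=(v,u)$,
$$
\bar M(w)=\kappa\,(\log|w|)\,(u,-v)+O(|w|).
$$
So the origin is isolated in the convex set $\bar M^{-1}(0)$, and is its only element. Hence $z_j=0$ would force $z_{j-1}=0$, and no iterate vanishes. The same formula gives $z_j\cdot w_j=O(|w_j|^2)$ and $|w_j|=O(|z_j|/L_j)$. By (3.11), $L_j-L_{j-1}=O(L_j^{-2})$. Therefore $L_j^3=O(j)$. ∎

Two hypotheses in the calmness results cannot be dropped, even for semialgebraic problems.

**Example 3.6** (variational sufficiency is needed in Theorem 1.2). For rational $p\in(1,2)$ and $(x,u)\ne(0,0)$, define $N>0$ by $x^2/N^2+u^2/N^{2p}=1$. Put
$$
\zeta=x-uN^{1-p},\qquad\varphi=\zeta^2,\qquad\varphi(0,0)=0.
$$
This function is semialgebraic, smooth off the origin, and satisfies $\varphi(tx,t^pu)=t^2\varphi(x,u)$ for $t>0$. In particular it is $\mathcal C^1$.

As $p\to1$, $\zeta$ tends to $x-u$ in $\mathcal C^2$ near the unit circle. Fix $p$ so close to $1$ that $\zeta_x>0$ and $\varphi_{uu}>0$ on that circle, and hence everywhere off the origin. The functions $\varphi_{xx}$ and $\varphi_{xu}^2/\varphi_{uu}$ are invariant under the scaling, so they are bounded. Therefore $\varphi+Lx^2$ is convex for large $L$, and (1.2) and (1.3) hold.

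When $u=0$ we have $x=v/2$. When $v=0$ we have $\zeta=0$, and so $y=0$. The origin is thus separately calm. However, $(x,u)=(t,t^p)/\sqrt2$ solves $\zeta=0$, so the solution moves at the rate $|u|^{1/p}$.

**Example 3.7** (uniqueness is needed in Corollary 1.3). Minimize $x_2$ subject to $x_1^2-x_2+u_1\le0$ and $-x_2+u_2\le0$. The unperturbed problem has quadratic growth at the origin. Its dual objective $\varphi^*(0,\cdot)$ is the indicator of the unit simplex, which trivially grows quadratically away from its solution set. Yet for $u=(-t,0)$, the point $(\sqrt t,0)$ is optimal.

## 4 Definable and composite problems

Throughout this section, an o-minimal structure on the real field is fixed, and definability allows real parameters. Polynomial boundedness enters only through the following fact.

**Lemma 4.1** (removal of a logarithm). *In a polynomially bounded structure, a definable function $\omega$ with $0\le\omega(t)\le C\ell(t)$ on an interval $(0,t_0)$ satisfies $\omega(t)=O(t)$ as $t\searrow0$.*

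**Proof.** Otherwise
$$
\tau(L)=\sup\{t\in(0,t_0)\mid\omega(t)\ge Lt\}
$$
is positive for every $L>0$. It is definable, and $\tau(L)\le\exp(-L/C)$. Then $1/\tau$ grows faster than every polynomial, a contradiction. ∎

**Proof of Theorem 1.5.** The full properties obviously imply the separate ones. We prove the converses.

*Definable $\varphi$.* The graph of $\bar M$ is then definable. Intersect it with a small ball around $(0,0,\bar x,\bar y)$. For (b), let $\omega(t)$ be the supremum of $|(x',y')-(x,y)|$ over pairs of points of this set with $|(v',u')-(v,u)|\le t$. For (a), use the same definition with one point fixed at $(0,0,\bar x,\bar y)$.

By Theorem 1.4 or Theorem 1.2, respectively, $\omega(t)\le C\ell(t)$ for small $t$. Lemma 4.1 gives $\omega(t)=O(t)$. This proves (a), and with Proposition 3.2 it proves (b).

*The GNLP format.* Now $\bar M$ need not be definable. We isolate a part of it that is, using the formula
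$$
(v,y)\in\partial\varphi(x,u)\iff y\in\partial g(F(x)+u),\quad v=\nabla f_0(x)+\nabla F(x)^*y.\tag{4.1}
$$
Let $B=\nabla F(\bar x)$, and let $G$ be the intersection of $\operatorname{gph}\partial g$ with a small ball around $(F(\bar x),\bar y)$. By (4.1),
$$
(\bar x,y)\in\bar M\big(B^*(y-\bar y),\;q-F(\bar x)\big)\quad\text{for all }(q,y)\in G.\tag{4.2}
$$
Consider (b) first. The function
$$
\omega(t)=\sup\big\{|y'-y|\ \big|\ (q,y),(q',y')\in G,\ \ |B^*(y'-y)|+|q'-q|\le t\big\}
$$
is definable, because it involves $f_0$ and $F$ only through constants. By (4.2) and Theorem 1.4, $\omega(t)\le C\ell(t)$ for small $t$. After shrinking $G$, Lemma 4.1 yields
$$
|y'-y|\le C\big(|B^*(y'-y)|+|q'-q|\big)\quad\text{on }G.\tag{4.3}
$$

Take two points of $\operatorname{gph}\partial\varphi$ near $(\bar x,0,0,\bar y)$, and set $q=F(x)+u$ and $q'=F(x')+u'$. From (4.1) and the smoothness of the data,
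$$
\begin{aligned}
|q'-q|&\le C|x'-x|+|u'-u|,\\
|B^*(y'-y)|&\le|v'-v|+C|x'-x|+|\nabla F(x)-B|\,|y'-y|.
\end{aligned}
$$
Insert these bounds in (4.3). For $x$ close to $\bar x$, the last term can be absorbed on the left. The result is (3.9), so Theorem 3.3 gives full stability.

For (a), repeat the argument with one point fixed at the reference point throughout, and use Theorem 1.2 in place of Theorem 1.4. The last assertion of Theorem 3.3 then gives full calmness.

*Other structures.* By Miller's dichotomy [10], an o-minimal structure on the real field that is not polynomially bounded defines the exponential function. It therefore defines the function $\varphi$ of Example 3.1. That problem is convex and separately stable, but not fully calm.

For a counterexample of the form (1.10), let $g$ be this same function, with $f_0=0$ and $F(x)=(x,0)$. In terms of the solution in Example 3.1, the new primal-dual pair at $(v,u_1,u_2)$ is
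$$
\big(x(v,u_2)-u_1,\ (v,\,y(v,u_2))\big).
$$
It is again separately stable and not fully calm. ∎

For convex problems we arrive at a criterion that involves no second-order formulas.

**Corollary 4.2** (convex semialgebraic problems). *Let $\varphi$ be convex. Suppose it is semialgebraic, or has the form (1.10) with $g$ semialgebraic. Then $(\bar x,\bar y)$ is fully calm if and only if the unperturbed primal and dual problems have the quadratic growth (1.8). In that case the iteration (3.10) converges linearly.*

**Proof.** The equivalence combines Corollary 1.3 with Theorem 1.5(a). Full calmness gives $|z_j-\bar z|\le C|w_j|$ for large $j$. Then (3.11) yields
$$
|z_{j-1}-\bar z|^2\ge(1+\beta^2/C^2)\,|z_j-\bar z|^2.\qquad∎
$$

This covers convex programs with $\mathcal C^2$ data over any closed convex semialgebraic cone, with no assumption of cone reducibility or strict complementarity.
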